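# Exact complete samples from independent truncated and censored data, and their optimal cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression estimators for left truncated and right censored data often use synthetic responses, which involve unknown distributions and reproduce only a mean. We ask whether responses with the correct *law* can be produced with nothing estimated, and how many records this takes. We assume independent records, a finite time horizon, bounded hazard rates and entry density, and a positive probability of entry at the origin. A rank matching rule then returns $k$ exactly i.i.d. lifetimes, followed up to the horizon. It reads $k/\kappa+O(k^{1/2})$ records on average, where $1/\kappa$ is the largest weight in the usual synthetic response. We find the least expected cost among all exact procedures up to $o(k^{1/2})$, and up to $o(k^{1/3})$ when the weight has a unique nondegenerate interior maximum. Rank matching attains both expansions. With a scalar covariate and a hazard that is Hölder in it of order above $1/2$, the rule produces a complete regression sample with vanishing total variation error, at any rate below a sharp threshold.

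**Key words and phrases:** Synthetic responses; truncated and censored data; exact simulation; comparison of experiments; cube root asymptotics.

## 1. INTRODUCTION

Let $Y$ be a lifetime and $X$ a covariate. With complete data, $m(x)=E(\phi(Y)|X=x)$ is estimated by smoothing the values $\phi(Y_i)$. In the left truncated and right censored (LTRC) model there are also an entry time $T$ and a censoring time $W$. A record $(X,T,Z,\delta)$, with $Z=\min(Y,W)$ and $\delta=I(Y\le W)$, is obtained only when $T\le Z$. For this model Liang, de Uña-Álvarez and Iglesias-Pérez (2011) smooth estimates of the synthetic responses

$$Y_i^*=\delta_i\,\phi(Z_i)\,\frac{1-F(Z_i|X_i)}{C(Z_i|X_i)},\tag{1}$$

where $F$ is the conditional distribution function (df) of $Y$ and $C(t|x)$ is the conditional probability that a record is at risk at time $t$.

The response (1) imitates $\phi(Y)$ only in mean, and its weight contains the unknown $F$ itself. Can the records instead be turned into a true sample from $F$, without estimating anything? If so, how many records does each complete observation cost?

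Mean-preserving transformations of censored data have been studied at length; see Fan and Gijbels (1994) and El Ghouch and Van Keilegom (2008). Debiased versions for LTRC data, which also require fitted nuisance functions, are given by Morenz et al. (2024) and Wang et al. (2024). Imputation from the risk set (Taylor et al., 2002) does return complete lifetimes, but it reuses failure times, so its output is not an i.i.d. sample. Rejection sampling gives an i.i.d. sample when the truncation and censoring laws are known.

Joining pieces of different histories is an old idea. It underlies the synthetic cohort of a period life table, and the replay methods of Fonteneau et al. (2010) and Mandel et al. (2016) for Markov decision processes. Exact simulation from a source of unknown law goes back to von Neumann (1951); see also Keane and O'Brien (1994). We know of no earlier determination of the cost of converting LTRC records into complete observations.

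In this work we show that the cost per observation is asymptotically the maximum of the weight in (1). Equivalently, the number of complete observations contained in an LTRC sample is the minimum over time of the effective sample size of Peto et al. (1977), that is, the number at risk divided by the survival probability. We also find the second-order term. The main tool is a pathwise constraint: no exact procedure can ever have more synthetic survivors than it has records at risk. Unlike Liang et al. (2011), who allow α-mixing, we assume independent records throughout. Section 2 gives the construction, Section 3 the results and Section 4 the proofs.

The covariate is omitted until Theorem 5. Let $F$, $L$ and $G$ be the dfs of $Y$, $T$ and $W$, and put $S=1-F$, $\bar G=1-G$, $\bar H=S\bar G$ and $\theta=P(T\le Z)$. The records $\zeta_i=(T_i,Z_i,\delta_i)$, $i\ge1$, are i.i.d. with the law of $(T,Z,\delta)$ given $T\le Z$.

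Liang et al. (2011) assume that the support of $T$ begins before that of $Z$, and that $\phi$ vanishes beyond a time $\tau$ with $\bar H(\tau)>0$. Accordingly, we place the origin at the left endpoint of $Z$, record earlier entries as $T=0$, and take as target

$$Y^\circ=Y\ \text{ if }Y\le\tau,\qquad Y^\circ=\infty\ \text{ otherwise}.$$

With $\phi(\infty)=0$, we have $\phi(Y^\circ)=\phi(Y)$ for every such $\phi$.

## 2. SYNTHETIC RESPONSES

Let $\mathcal M$ be the class of models satisfying the following conditions.

($\mathcal M$1) $Y$, $T$ and $W$ are independent and nonnegative. The dfs $F$ and $G$ are continuous and have bounded hazard rates $\lambda$ and $\gamma$ on $[0,\tau]$.

($\mathcal M$2) $L(0)>0$, and $L$ has a bounded density $l$ on $(0,\tau]$.

For $t\in[0,\tau]$ set $R_i(t)=I(T_i\le t<Z_i)$, $R_{(m)}=\sum_{i\le m}R_i$ and $C(t)=ER_i(t)$. Define

$$\rho(t)=\frac{C(t)}{S(t)}=\frac{L(t)\bar G(t)}{\theta},\qquad \kappa=\min_{[0,\tau]}\rho,\qquad \mathcal T=\{t\in[0,\tau]:\rho(t)=\kappa\}.$$

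Thus $1/\rho$ is the weight in (1), and $0<\kappa\le C(0)\le1$.

A *procedure of size $k$* reads the records in order, stops at a possibly randomized stopping time $N$, and returns $Y_1^\circ,\dots,Y_k^\circ$. It is *exact* if, under every model in $\mathcal M$, $N<\infty$ a.s. and the outputs are independent copies of $Y^\circ$. We write

$$r(t)=\sum_{j\le k}I(Y_j^\circ>t).$$

For a given model, $\nu_k$ denotes the infimum of $EN$ over all exact procedures of size $k$. The competing procedures may be tuned to that model, provided that they remain exact on $\mathcal M$.

**Rank matching.** Start with synthetic individuals $1,\dots,k$, all alive at time $0$. At each $t\in(0,\tau]$ form two lists in increasing order of index: the individuals alive just before $t$, and the records with $R_i(t-)=1$. The $j$th record on the second list *carries* the $j$th individual on the first. If a record fails at $t$, meaning $Z_i=t$ and $\delta_i=1$, then the individual it carries, if any, dies at $t$. Entries and censorings only change the carriers.

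Let $Y_j^\circ$ be the time at which individual $j$ dies, or $\infty$ if it survives $\tau$, and put

$$N_k=\min\{m:\ R_{(m)}(t)\ge r(t)\text{ for all }t\in[0,\tau]\}.\tag{2}$$

By the Glivenko–Cantelli theorem, $\min_tR_{(m)}(t)\ge k$ for large $m$. So only finitely many records are involved, the rule is well defined, and $N_k<\infty$ a.s.

Now run the rule on the first $m$ records alone. It agrees with the full rule up to and including the first time at which $R_{(m)}<r$, if there is one. Hence $N_k$ is a stopping time, and the outputs are functions of the first $N_k$ records. The rule uses no bandwidth, no estimate and no randomization.

## 3. MAIN RESULTS

Below, $c,c_1,c_2$ are positive constants that may depend on the model and vary between appearances, and $\|\cdot\|$ is the supremum norm on $[0,\tau]$. Theorems 1–4 concern a fixed model in $\mathcal M$, with limits as $k\to\infty$. Theorems 4 and 5 use the following assumptions, respectively.

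(A1) $\mathcal T=\{t_0\}$ with $0<t_0<\tau$; $l$ and $\gamma$ are continuous at $t_0$; and $\rho(t)=\kappa+\frac12\rho''(t-t_0)^2+o((t-t_0)^2)$ with $\rho''>0$.

(A2) $X\in[0,1]$ and ($\mathcal M$1) holds given $X=x$. For some $A\ge1$ and $s\in(1/2,1]$, the density $v^*$ of the recorded covariates is at most $A$, and for $t\le\tau$,
$$A^{-1}\le\lambda(t|x)\le A,\qquad |\lambda(t|x)-\lambda(t|x')|\le A|x-x'|^s.$$

**Theorem 1** *Rank matching is exact. For all integers $m\ge k/\kappa$,*

$$P(N_k>m)\le6\exp\Big\{-\frac{2S(\tau)^2(\kappa m-k)^2}{9m}\Big\}.\tag{3}$$

*In particular, $EN_k\le k/\kappa+O(k^{1/2})$.*

By (3), a fixed sample of $n$ records yields $\lfloor(1-\varepsilon)\kappa n\rfloor$ complete observations with exponentially small total variation error.

**Theorem 2** *Every exact procedure has the following properties almost surely.*

*(i) Its finite outputs are distinct failure times of the first $N$ records.*

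*(ii) $r(t)\le R_{(N)}(t)$ for all $t\in[0,\tau]$.*

*Consequently $\nu_k\ge k/\kappa$. If $L$ and $G$ are known, so that exactness is required only as $F$ varies, and if $\lambda>0$ a.e. on $[0,\tau]$, then the least expected cost is exactly $k/\kappa$.*

Thus ignorance of $L$ and $G$ costs nothing to first order. To describe what it costs at the next order, set $q(t)=\int_0^t\lambda/\bar H$. Let $\mathbb G$ be a continuous centred Gaussian process on $\mathcal T$ with

$$E\,\mathbb G(t)\mathbb G(t')=\frac1{S(t)}-1+\frac{\bar G(t')}{\bar H(t)}-\kappa-\{\bar G(t)+\bar G(t')\}q(t),\qquad t\le t'.\tag{4}$$

Since $(1/\bar H)'=(\lambda+\gamma)/\bar H$, its increments satisfy

$$E\{\mathbb G(t')-\mathbb G(t)\}^2=2\bar G(t')\int_t^{t'}\frac{\gamma(u)}{\bar H(u)}\,du.\tag{5}$$

**Theorem 3** *We have $(\kappa N_k-k)/k^{1/2}\xrightarrow{\mathcal D}\max_{\mathcal T}\mathbb G$. Both $\nu_k$ and $EN_k$ equal*

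$$\frac k\kappa+\frac{k^{1/2}}{\kappa}\,E\max_{\mathcal T}\mathbb G+o(k^{1/2}).$$

*The coefficient of $k^{1/2}$ is positive if and only if $G(\min\mathcal T)<G(\max\mathcal T)$.*

For a two-sided standard Brownian motion $\mathbb B$, put $\mathfrak m=E\max_{w\in\mathbb R}\{\mathbb B(w)-w^2/2\}$. Its value is about $0.996$ (Janson et al., 2010).

**Theorem 4** *Under (A1), both $\nu_k$ and $EN_k$ equal*

$$\frac k\kappa+\mathfrak m\Big(\frac{4\gamma(t_0)^2}{C(t_0)^2\rho''}\Big)^{1/3}k^{1/3}+o(k^{1/3}).$$

*The least expected cost has the same expansion when $G$ is known and $L$ is not.*

**Remark 1** Let $\tau=1$ and $\bar G(t)=e^{-t}$. If $L(t)=e^{t-1}$ on $[0,1]$, then $\mathcal T=[0,1]$ and the excess over $k/\kappa$ is of order $k^{1/2}$. If $L(t)=e^{t^2-1}$, then (A1) holds with $t_0=1/2$ and the excess is of order $k^{1/3}$.

**Remark 2** The condition $L(0)>0$ is necessary. The proof of Theorem 2(ii) applies unchanged to the class with $L(0)=0$, where $R_{(N)}(0)=0<k$. In that class not even one exact observation can be produced, although $F$ is identifiable on $[0,\tau]$ whenever $L(t)>0$ for all $t>0$.

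We return to regression. Choose a design density $\pi$ on $[0,1]$ with $A^{-1}\le\pi\le A$. Let $Q$ be the law of $(X,Y^\circ)$ when $X$ has density $\pi$ and $Y$ has conditional df $F(\cdot|X)$. Set

$$\kappa_\pi=\operatorname*{ess\,inf}_{(x,t)\in[0,1]\times[0,\tau]}\ \frac{v^*(x)\,C(t|x)}{\pi(x)\,S(t|x)}.$$

Given $n$ records, draw $X_1^\circ,\dots,X_k^\circ$ independently from $\pi$. Divide $[0,1]$ into $\lceil n/\ln^2n\rceil$ equal cells. In each cell, apply rank matching to the individuals and records whose covariates lie in it. If some cell runs out of records, return arbitrary values.

**Theorem 5** *Assume (A2), and let $k=\lfloor bn\rfloor$ with $b>0$ fixed.*

*(i) If $b<\kappa_\pi$, the total variation distance between the law of $(X_j^\circ,Y_j^\circ)_{j\le k}$ and $Q^k$ is $O(n^{1/2-s}\ln^{2s}n)$. The constant depends only on $A,s,\tau,b$ and a lower bound for $\kappa_\pi-b$.*

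*(ii) If $b>\kappa_\pi$, there are models $P_n$ such that no randomized function of $n$ records has total variation error tending to zero under both the given model and $P_n$. For large $n$, these models satisfy (A2) with constant $2A$, and their hazards are within $O(n^{-1/2})$ of $\lambda$.*

Part (i) requires no smoothness in $x$ of $L$, $G$ or $v^*$. It transfers every limit theorem in distribution for complete data to the synthetic sample. For example, let $\hat m_{LL}$ be the local linear estimator computed from $(X_j^\circ,\phi(Y_j^\circ))_{j\le k}$. Let its bandwidth be $a_n$, and let its kernel $K$ be a bounded symmetric density with compact support. The classical limit theorem (Fan and Gijbels, 1996) gives the following.

**Corollary 1** *Under the conditions of Theorem 5(i), let $\phi$ be bounded and vanish outside $[0,\tau]$. Let $\pi$ and $m''$ be continuous at $x\in(0,1)$. If $na_n\to\infty$ and $na_n^5=O(1)$, then*

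$$(na_n)^{1/2}\Big\{\hat m_{LL}(x)-m(x)-\frac{a_n^2}2m''(x)\int u^2K(u)du\Big\}\xrightarrow{\mathcal D}N\Big(0,\frac{\operatorname{Var}(\phi(Y)|X=x)\int K^2}{b\,\pi(x)}\Big).$$

The optimality in Theorems 2–5 concerns the reproduction of a whole sample. We do not claim that $\hat m_{LL}$ is efficient for a particular $\phi$.

## 4. PROOFS

We use the Markov description of truncated data, as in Keiding and Gill (1990). A record enters with law $L^*(dt)=\bar H(t)L(dt)/\theta$ and is afterwards subject to the hazards $\lambda$ and $\gamma$. Hence

$$M_i(t)=\delta_iI(Z_i\le t)-\int_0^tR_i\lambda,\qquad M_i^c(t)=(1-\delta_i)I(Z_i\le t)-\int_0^tR_i\gamma$$

are martingales on $[0,\tau]$ for the filtration generated by all entry times and by all failures and censorings up to time $t$.

Suppose that $\lambda,\gamma$ are replaced on $[0,\tau]$ by bounded hazards $\lambda_1,\gamma_1$, and $L^*$ by a law $L_1^*$ with a bounded positive density relative to $L^*$. This gives another model $P_1\in\mathcal M$, with $L_1(dt)\propto L_1^*(dt)/\bar H_1(t)$. The likelihood ratio of one record is

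$$\ell=\frac{dL_1^*}{dL^*}(T)\Big(\frac{\lambda_1(Z)}{\lambda(Z)}\Big)^{\delta}\Big(\frac{\gamma_1(Z)}{\gamma(Z)}\Big)^{1-\delta}\exp\Big\{-\int_0^\tau R\,(\lambda_1-\lambda+\gamma_1-\gamma)\Big\},\tag{6}$$

where the hazard ratios are $1$ for $Z>\tau$. For any two models with likelihood ratio $\ell$, and any event $\mathcal E$ determined when the procedure stops,

$$P_1(\mathcal E)\ge E\Big[I_{\mathcal E}\prod_{i\le N}\ell(\zeta_i)\Big].\tag{7}$$

Equality holds when the two laws of one record are equivalent. This follows by summing over the events $\{N=m\}$.

We also use the DKW inequality (Massart, 1990): an empirical df of $m$ i.i.d. variables deviates from its mean by more than $x/m$ somewhere with probability at most $2e^{-2x^2/m}$.

**Proof of Theorem 1.** Let $a_{ji}(t)$ indicate that record $i$ carries individual $j$ at time $t$. These processes are predictable, and

$$\sum_ia_{ji}(t)=I(Y_j^\circ\ge t),\qquad \sum_ja_{ji}(t)\le R_i(t-).$$

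The counting process $I(Y_j^\circ\le t)=\sum_ia_{ji}(Z_i)\delta_iI(Z_i\le t)$ therefore has compensator $\int_0^tI(Y_j^\circ\ge u)\lambda(u)du$, by monotone convergence. If $M_j^\circ$ is the compensated process, then

$$\frac{I(Y_j^\circ>t)}{S(t)}=1-\int_0^t\frac{dM_j^\circ}{S}.\tag{8}$$

Stop the $j$th of these martingales at $t_j\le\tau$. They are bounded and of finite variation. They have no common jumps, because failure times are distinct and a record carries at most one individual. Their product is thus a martingale, which gives

$$P(Y_1^\circ>t_1,\dots,Y_k^\circ>t_k)=\prod_jS(t_j).$$

This proves exactness.

For $m\ge k/\kappa$ we have $mC-kS\ge x:=S(\tau)(\kappa m-k)$ on $[0,\tau]$. By (2), $N_k>m$ implies $\|R_{(m)}-mC\|+\|r-kS\|>x$. Since $R_i(t)=I(T_i\le t)-I(Z_i\le t)$ and $k\le m$, three applications of the DKW inequality at level $x/3$ give (3). Summing over $m$ bounds $EN_k$. ∎

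**Proof of Theorem 2.** (i) Fix an interval $B\subset[0,\tau]$ and an integer $j\ge1$. Multiply $\lambda$ on $B$ by $z\in(0,1)$, keeping $L$ and $G$ fixed. The survival function increases, and the new value of $\theta$ is at most $1$. So the likelihood ratio of a record is at least $\theta z^{\delta I(Z\in B)}$.

Let $\mathcal E$ be the event that $B$ contains at least $j$ outputs and at most $j-1$ failure times of the first $N$ records. By (7) and exactness,

$$z^{j-1}E(I_{\mathcal E}\theta^N)\le P_1(\mathcal E)\le\binom kj\Big(z\int_B\lambda\Big)^j.$$

Letting $z\to0$ gives $P(\mathcal E)=0$. Apply this to all $j$ and all intervals with rational endpoints.

(ii) Now add $z>0$ to $\lambda$ on $B$, keeping $L^*$ and $G$ fixed. By (6), $\ell\ge\exp(-z\int_BR)$. Under the new model the variables $\int_BI(Y_j^\circ>t)dt$ are independent, and each is stochastically smaller than an exponential variable of rate $z$.

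Take $0<x<y$ and $x/y<\beta<1$, and let $\mathcal E=\{\int_BR_{(N)}<x,\ \int_Br>y\}$. By (7) and the exponential Markov inequality,

$$e^{-zx}P(\mathcal E)\le P_1(\mathcal E)\le(1-\beta)^{-k}e^{-\beta zy}.$$

Letting $z\to\infty$ gives $P(\mathcal E)=0$. So $\int_Br\le\int_BR_{(N)}$ for all rational intervals, a.s. Both integrands are right-continuous and a.s. have no jump at $\tau$, which proves (ii).

If $EN<\infty$, then (ii) and Wald's identity give $kS\le C\,EN$, that is, $EN\ge k/\kappa$.

Suppose finally that $L$ and $G$ are known. The proof of (i) still applies, so $k\int_BS\lambda\le EN\int_BC\lambda$ for every interval $B$. When $\lambda>0$ a.e., this again gives $EN\ge k/\kappa$.

The bound is attained by rejection sampling, since $\kappa/\rho$ does not depend on $F$. Accept a failure at $Z\le\tau$ with probability $\kappa/\rho(Z)$ and return $Z$. Accept a record at risk at $\tau$ with probability $\kappa/\rho(\tau)$ and return $\infty$. Each record is accepted with probability $\kappa$, and an accepted value has the law of $Y^\circ$. ∎

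For the next two proofs consider exact procedures, one for each $k$, with

$$EN\le k/\kappa+O(k^{1/2}).\tag{9}$$

By Theorem 1, this covers rank matching and all procedures with $EN\le\nu_k+1$. Put $n=\lceil k/\kappa\rceil$, $p=\rho-\kappa$, $D=R_{(N)}-r$ and

$$\xi_i(t)=\frac{R_i(t)}{S(t)}-\rho(t),\qquad \eta_j(t)=\frac{I(Y_j^\circ>t)}{S(t)}-1,\qquad u_i(t)=\frac{I(T_i\le t)}{S(T_i)}-\frac{(1-\delta_i)I(Z_i\le t)}{S(Z_i)}.$$

Integration by parts gives

$$R_i(t)/S(t)=u_i(t)-\int_0^tS^{-1}dM_i,\tag{10}$$

so that $Eu_i=\rho$. Define

$$V_m=\sum_{j\le k}\eta_j-\sum_{i\le m}\xi_i,\qquad U_m=\sum_{i\le m}(u_i-\rho),\qquad J_m=V_m+U_m,\qquad \Xi=\sup_t\{V_N(t)-Np(t)\}.$$

We have $D/S=\kappa N-k-(V_N-Np)$. Theorem 2(ii) says that $D\ge0$, and the minimality in (2) says that $D$ vanishes somewhere for rank matching. Hence

$$\kappa N-k\ge\Xi,\quad\text{with equality for rank matching.}\tag{11}$$

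It therefore suffices to show that $\Xi$ has the same asymptotic behaviour for all procedures satisfying (9).

**Lemma 1** *Under (9), the following hold.*

*(a) $E|N-n|=O(n^{1/2})$.*

*(b) $P(\|U_n\|+\|V_n\|>xn^{1/2})\le c_1e^{-c_2x^2}$ for all $x>0$.*

*(c) $E\|U_N-U_n\|+E\|V_N-V_n\|=O(n^{3/10})$.*

*(d) The total variation of $J_N$ on an interval $B$ has mean at most $2\int_B(\rho\,EN-k)\lambda$.*

**Proof.** (a) For $t\in\mathcal T$, (11) gives $\kappa N-k\ge V_N(t)$. By Wald's second identity, $E|V_N(t)|=O(n^{1/2})$. This bounds the mean of the negative part of $N-n$, and (9) then bounds that of the positive part.

(b) This follows from the DKW inequality, after an integration by parts in the case of $U_n$.

(c) The same tail bound holds for $\|U_m-U_n\|/|m-n|^{1/2}$. By a union bound, every moment of

$$\Omega=\sup_{m\ne n}\|U_m-U_n\|/|m-n|^{3/5}$$

is bounded uniformly in $n$. Hölder's inequality and (a) give

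$$E\|U_N-U_n\|\le(E\Omega^{5/2})^{2/5}(E|N-n|)^{3/5}=O(n^{3/10}).$$

The argument for $V$ is identical.

(d) Let $\mu$ be the counting measure of the failures in $[0,\tau]$ among the first $N$ records, minus that of the finite outputs. The identities (8) and (10) hold pathwise, and give

$$dJ_N=S^{-1}(d\mu-D\lambda\,dt).$$

By Theorem 2, both $d\mu$ and $D\lambda\,dt$ are nonnegative. By Wald's identity, both have mean $(C\,EN-kS)\lambda\,dt$. ∎

**Proof of Theorem 3.** We first show that exactness determines the limit law of $V_N/k^{1/2}$. The method is that of the convolution theorem (Hájek, 1970). Fix $t_1,\dots,t_d\in\mathcal T$ and real numbers $b_1,\dots,b_d$. Put

$$\psi(\zeta_i)=\sum_hb_h\xi_i(t_h),\qquad A_k=k^{-1/2}\sum_{j\le k}\sum_hb_h\eta_j(t_h),\qquad B_k=k^{-1/2}\sum_{i\le N}\psi(\zeta_i).$$

By the central limit theorem and Lemma 1(c), $A_k$ and $B_k$ are each asymptotically centred normal. Call their limiting variances $\alpha^2$ and $\beta^2=E\psi^2/\kappa$. For $t\le t'$ in $\mathcal T$,

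$$E\eta_1(t)\eta_1(t')=\frac1{S(t)}-1,\qquad \frac{E\xi_1(t)\xi_1(t')}{\kappa}=\frac{\bar G(t')}{\bar H(t)}-\kappa.\tag{12}$$

The second formula uses $ER_1(t)R_1(t')=C(t)\bar H(t')/\bar H(t)$.

For a single record, integration by parts gives

$$\frac{R(t)}{\bar H(t)}=\frac{I(T\le t)}{\bar H(T)}-\int_0^t\frac{d(M+M^c)}{\bar H}.$$

Hence $\psi=e(T)+\int g\,d(M+M^c)$, where $e$ is bounded and centred and

$$g(u)=-\sum_hb_h\bar G(t_h)I(u\le t_h)/\bar H(u).$$

For real $z$ and large $k$, put $\varepsilon=zk^{-1/2}$. Let $P_\varepsilon\in\mathcal M$ have entry law $(1+\varepsilon e)L^*$ and hazards $(1+\varepsilon g)\lambda$ and $(1+\varepsilon g)\gamma$. By (6),

$$\ln\ell=\varepsilon\psi-\tfrac12\varepsilon^2\{e(T)^2+g(Z)^2\}+O(\varepsilon^3)$$

uniformly, and $E\{e(T)^2+g(Z)^2\}=E\psi^2$. Since $N/n\to1$ in probability,

$$\mathcal L_k:=\prod_{i\le N}\ell(\zeta_i)=\exp\{zB_k-z^2\beta^2/2+o_p(1)\}.$$

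The variables $\mathcal L_k$ are nonnegative with mean one, and their limit in law also has mean one. They are therefore uniformly integrable.

Under $P_\varepsilon$ the outputs are i.i.d. with hazard $(1+\varepsilon g)\lambda$. So under $P_\varepsilon$ we have $A_k\xrightarrow{\mathcal D}N(z\omega,\alpha^2)$, where

$$\omega=-\sum_hb_h\int_0^{t_h}g\lambda=\sum_{h,h'}b_hb_{h'}\bar G(t_{h'})\,q(t_h\wedge t_{h'}).$$

By the equality case of (7), every subsequential limit $(A_\infty,B_\infty)$ of $(A_k,B_k)$ satisfies

$$E\exp\{iA_\infty+zB_\infty-z^2\beta^2/2\}=\exp\{iz\omega-\alpha^2/2\},\qquad z\in\mathbb R.$$

Both sides are entire in $z$, because $B_\infty$ is normal. Taking $z=-i$ yields

$$Ee^{i(A_\infty-B_\infty)}=\exp\{-(\alpha^2+\beta^2-2\omega)/2\}.$$

By (12), $\alpha^2+\beta^2-2\omega$ is the quadratic form of (4). So the finite-dimensional laws of $V_N/k^{1/2}$ on $\mathcal T$ converge to those of $\mathbb G$.

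By Donsker's theorem and Lemma 1(c), $V_N/k^{1/2}$ is bounded in probability and asymptotically equicontinuous on $[0,\tau]$. In particular, a continuous version of $\mathbb G$ exists. Outside any neighbourhood of $\mathcal T$, $Np/k^{1/2}\to\infty$ uniformly, in probability. It follows that

$$\Xi/k^{1/2}\xrightarrow{\mathcal D}\max_{\mathcal T}\mathbb G.$$

Since $|\Xi|\le\|V_N\|$, parts (b) and (c) of Lemma 1 give uniform integrability, so the means converge too. Now apply (11). The last assertion of the theorem follows from (5). ∎

**Proof of Theorem 4.** Write $\Delta f(t)=f(t)-f(t_0)$. Under (A1), $c_1(t-t_0)^2\le p(t)\le c_2(t-t_0)^2$ on $[0,\tau]$. By Wald's identity $EV_N(t_0)=0$, so $E\Xi=E\Xi'$, where

$$\Xi'=\sup_t\{\Delta J_N-\Delta U_N-Np\}.$$

Fix $\varepsilon\in(0,1/2)$ and put

$$\Upsilon=\sup_t\{|\Delta J_N|-\varepsilon np\},\qquad \Theta(b)=\sup_t\{-\Delta U_n-bnp\}\quad(b>0).$$

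*Step 1: $E\Upsilon=o(n^{1/3})$.* Let $w=n^{-1/4}\ln n$. By Lemma 1(d) and (9), the range $|t-t_0|\le w$ contributes

$$O(wn^{1/2}+nw^3)=O(n^{1/4}\ln^3n).$$

The remaining range contributes at most $E(2\|J_N\|-c_1\varepsilon n^{1/2}\ln^2n)_+$. This is $O(n^{3/10})$ by Lemma 1(b) and (c).

*Step 2: reduction to a fixed sample.* On the event $\{|N-n|\le\varepsilon n\}$,

$$\Theta(1+2\varepsilon)-\Upsilon-2\|U_N-U_n\|\le\Xi'\le\Theta(1-2\varepsilon)+\Upsilon+2\|U_N-U_n\|.$$

The complementary event has probability $O(n^{-1/2})$ by Lemma 1(a). Also $0\le\Xi'\le2\|V_N\|$ and $0\le\Theta(b)\le2\|U_n\|$. By the Cauchy–Schwarz inequality and Lemma 1, that event contributes $O(n^{1/4}+n^{3/10})$ to each mean. Thus

$$E\Theta(1+2\varepsilon)-o(n^{1/3})\le E\Xi\le E\Theta(1-2\varepsilon)+o(n^{1/3}).\tag{13}$$

*Step 3: evaluation of $E\Theta(b)$.* This is a cube root problem of the kind studied by Daniels and Skyrme (1985) and Kim and Pollard (1990).

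The functions $\Delta u_1(t)$, $|t-t_0|\le w$, are sums of two fixed functions multiplied by signed indicators of intervals. They form a class with polynomial uniform covering numbers and a bounded envelope whose second moment is $O(w)$. For such a class, the second moment of the supremum of the empirical process is at most a constant times that of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). So

$$E\sup_{|t-t_0|\le w}|\Delta U_n(t)|^2\le cnw.\tag{14}$$

Apply (14) and the inequality $(x-y)_+\le x^2/y$ on the shells $2^{j-1}w_0<n^{1/3}|t-t_0|\le2^jw_0$, $j\ge1$. It follows that restricting the supremum in $\Theta(b)$ to $|t-t_0|\le w_0n^{-1/3}$ changes its mean by at most $cn^{1/3}/w_0$.

Recorded entries and censorings have densities $Cl/L$ and $C\gamma$. These agree at $t_0$, because $\rho'(t_0)=0$. The probability that a record has both in an interval of length $w$ around $t_0$ is $O(w^2)$. Therefore the covariances of the process $w\mapsto n^{-1/3}\Delta U_n(t_0+wn^{-1/3})$ converge to those of $\sigma\mathbb B$, where

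$$\sigma^2=\frac{2C(t_0)\gamma(t_0)}{S(t_0)^2}=\frac{2\kappa\gamma(t_0)}{S(t_0)}.$$

The summands are $O(n^{-1/3})$, the increments have variance $O(|w-w'|)$, and the entropy bound above holds. The central limit theorem for classes changing with $n$ (van der Vaart, 1998, Theorem 19.28) then gives weak convergence on $[-w_0,w_0]$. By (14), the means of the suprema converge as well.

Letting $w_0\to\infty$ and using Brownian scaling, we obtain

$$n^{-1/3}E\Theta(b)\to E\max_w\{\sigma\mathbb B(w)-b\rho''w^2/2\}=\mathfrak m\Big(\frac{\sigma^4}{b\rho''}\Big)^{1/3}.$$

Let $\varepsilon\to0$ in (13), and use (11), $n\sim k/\kappa$ and $C(t_0)=\kappa S(t_0)$. This gives the stated expansion.

Exactness under other models entered only through Theorem 2, whose proof leaves $G$ unchanged. The result therefore also holds when $G$ is known. ∎

**Proof of Theorem 5.** (i) Let $h\sim\ln^2n/n$ be the cell width. First run the rule on an infinite sequence of records, and let $\tilde Q$ be the law of its output.

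Include all covariates in the initial σ-field. As in the proof of Theorem 1, individual $j$ dies with intensity $I(Y_j^\circ\ge t)\lambda(t|X_i)$, where $i$ is its current carrier. Now pass to the filtration generated by the design points and the synthetic deaths. The intensity becomes its conditional expectation, which has the form $I(Y_j^\circ\ge t)\bar\lambda_j(t)$ with

$$|\bar\lambda_j-\lambda_j|\le Ah^s,\qquad \lambda_j=\lambda(\cdot|X_j^\circ).$$

The likelihood formula for counting processes (Andersen et al., 1993, Sections II.4 and II.7) gives the Kullback–Leibler divergence

$$\mathrm{KL}(\tilde Q,Q^k)=\sum_{j\le k}E\int_0^{Y_j^\circ\wedge\tau}\Big(\bar\lambda_j\ln\frac{\bar\lambda_j}{\lambda_j}-\bar\lambda_j+\lambda_j\Big)dt\le k\tau A^3h^{2s}.$$

Here we used $x\ln(x/y)-x+y\le(x-y)^2/y$. By Pinsker's inequality, the total variation distance $d_n$ between $\tilde Q$ and $Q^k$ is $O(n^{1/2}h^s)$.

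It remains to bound the probability that $n$ records do not suffice. For a cell $B$, let $R_B(t)$ count those of the first $n$ records that lie in $B$ and are at risk at $t$. Let $r_B(t)$ count the synthetic survivors in $B$, and put

$$\Pi_B(t)=\int_B\pi(x)S(t|x)dx\ge ch.$$

Fix $b<b'<\kappa_\pi$. A shortage implies that, for some $B$ and $t$, either $R_B(t)<b'n\Pi_B(t)$ or $r_B(t)>b'n\Pi_B(t)$.

We have $ER_B\ge\kappa_\pi n\Pi_B$, while under $Q^k$ we have $Er_B\le bn\Pi_B$. Each alternative therefore requires a deviation of at least $cnh$ in a cell whose expected count is $O(nh)$. Apply Bernstein's inequality to the cell count, and then the DKW inequality given that count. This bounds each probability by $c_1e^{-c_2nh}$, the second one under $Q^k$.

The second alternative depends only on the output. So the probability of a shortage is at most $c_1h^{-1}e^{-c_2nh}+d_n$, which proves (i).

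(ii) The inequality $b\pi S>v^*C$ holds on a set of positive measure. Approximating its indicator in $L^2$ gives a smooth function $g(t,x)$ with

$$I_1:=\iint g^2\lambda\,v^*C\ <\ I_2:=b\iint g^2\lambda\,\pi S.$$

Let $P_n$ have hazard $(1+n^{-1/2}g)\lambda$ on $[0,\tau]$, the same $G$, and the same recorded law of $(X,T)$ as the given model $P$. Let $Q_n$ be its target.

Expanding (6), the Hellinger affinity between the laws of one record under $P$ and $P_n$ is $1-I_1/(8n)+o(1/n)$. The affinity for $n$ records thus tends to $e^{-I_1/8}$. In the same way, the affinity between $Q^k$ and $Q_n^k$ tends to $e^{-I_2/8}$.

A randomized map cannot decrease affinity, and affinity is uniformly continuous in total variation. Vanishing error under both models would therefore give $I_2\le I_1$, a contradiction. ∎

## REFERENCES

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

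Daniels, H. E. and Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.* **17**, 85-99.

El Ghouch, A. and Van Keilegom, I. (2008). Non-parametric regression with dependent censored data. *Scand. J. Statist.* **35**, 228-247.

Fan, J. and Gijbels, I. (1994). Censored regression: local linear approximations and their applications. *J. Amer. Statist. Assoc.* **89**, 560-570.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *Proc. AISTATS 2010.*

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14**, 323-330.

Janson, S., Louchard, G. and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* **15**, 1893-1929.

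Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213-219.

Keiding, N. and Gill, R. D. (1990). Random truncation models and Markov processes. *Ann. Statist.* **18**, 582-602.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191-219.

Liang, H. Y., de Uña-Álvarez, J. and Iglesias-Pérez, M. C. (2011). CLT of nonparametric regression estimator with truncated, censored and dependent data. *X Congreso Galego de Estatística e Investigación de Operacións*, Pontevedra.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *Proc. AAAI 2016.*

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

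Peto, R. et al. (1977). Design and analysis of randomized clinical trials requiring prolonged observation of each patient. II. *Br. J. Cancer* **35**, 1-39.

Taylor, J. M. G., Murray, S. and Hsu, C.-H. (2002). Survival estimation and testing via multiple imputation. *Statist. Probab. Lett.* **58**, 221-232.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 36-38.

Wang, Y., Ying, A. and Xu, R. (2024). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.
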